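# On the arithmetic complexity of convex polynomial allocation with nested or totally unimodular constraints

Claude

*Autonomous unpublished manuscript*

We study the integer program

$$\text{minimise }\ \sum_{j=1}^n f_j(x_j),\qquad \text{subject to }\ Ax=b,\quad 0\le x\le u,$$

where $A$ is a totally unimodular $m\times n$ matrix, the $f_j$ are convex polynomials of degree at most $d$, and the data are integers of absolute value at most $B$. We count arithmetic operations, including integer division, on integers of polynomial length. If binary shift and binary length also count as single operations, then a number of operations polynomial in $m,n,d$ alone suffices. For allocation under nested upper bounds, with $d$ fixed, this number is $O(n\log^3 n)$. Without the two binary instructions, $\mathrm{poly}(m,n,d)\sqrt{\log\log B}$ operations suffice, and for $d\ge3$ no deterministic algorithm has a better dependence on $B$.

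## 1. Introduction

Write $[n]$ for $\{1,\dots,n\}$. Distinct nonempty sets $S_1,\dots,S_m\subseteq[n]$ are *nested* if any two are disjoint or comparable. We take $S_m=[n]$ and suppose that the sets are presented by their inclusion tree. Dyer and Frieze [3] studied the problem

$$\begin{aligned}&\text{maximise}&&\sum_{j=1}^n f_j(x_j),\\&\text{subject to}&&\sum_{j\in S_i}x_j\le b_i\quad(i\in[m]),\qquad x\ge0\text{ and integer},\end{aligned}\tag{1.1}$$

with $b_i\ge0$ and each $f_j$ nondecreasing and concave on $\{0,\dots,b_m\}$. After a change of sign and the addition of slack variables, this is a special case of

$$\begin{aligned}&\text{minimise}&&F(x)=\sum_{j=1}^n f_j(x_j),\\&\text{subject to}&&Ax=b,\quad 0\le x\le u,\quad x\text{ integer}.\end{aligned}\tag{1.2}$$

Here $A$ is a totally unimodular $m\times n$ matrix, and $f_j$ is convex on $\{0,\dots,u_j\}$, that is, it has nondecreasing increments there. Convex cost network flow is another special case. Throughout, each $f_j$ is a polynomial of degree at most $d$, where $d\ge2$, given by its $d+1$ coefficients. All data are integers, and $B$ is the maximum of 4 and their absolute values.

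We use two models of computation. In the *basic model*, addition, subtraction, multiplication, comparison and rounded division $\lfloor p/q\rfloor$ of integers each cost one unit. Rounding is needed even to share $b$ units evenly between two activities. The *binary model* has two further unit cost instructions: the shift $e\mapsto2^e$, and $\operatorname{len}(a)$, the number of binary digits of $a$. In both models, **every integer computed by our algorithms has length polynomial in the input length**. This is the usual size requirement for strong polynomiality. Without it, even factoring takes few operations [17].

When the $f_j$ are given by oracles, [3] solves (1.1) in $O(n\log^2n\log b_m)$ time. Hochbaum [9] obtained $O(n\log n\log(b_m/n))$; see also [15, 21]. Hochbaum and Shanthikumar [11] solved (1.2) by $O(\log B)$ linear programs. Dyer and Frieze removed all dependence on the numbers when the $f_j$ are equal, and suggested that assumptions on the form of the $f_j$ should give strongly polynomial algorithms more generally.

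For polynomials there is a well-known obstacle. Using a result of Renegar [16], Hochbaum [9] showed that no bounded number of rational operations and comparisons locates the continuous optimum to a prescribed accuracy, even with one constraint and cubic $f_j$. Work on strong polynomiality for polynomial costs has therefore concentrated on $d=2$. The continuous quadratic problem was settled for nested constraints by Hochbaum and Hong [10] and for flows by Végh [20]. Cui, Li and Miao [2] recently extended Tardos's theorem [18] to it. For $d\ge3$, the published bounds known to us for (1.1) and (1.2) all grow at least logarithmically with $B$.

We prove the following, all algorithms being deterministic.

1. In the binary model, (1.2) can be solved in a number of operations polynomial in $m,n,d$ (Theorem 4.6).
2. In the basic model, $\mathrm{poly}(m,n,d)\sqrt{\log\log B}$ operations suffice (Theorem 4.6). Moreover, $\Omega(\sqrt{\log\log B})$ are necessary, even for (1.1) with $n=2$, $m=1$, $d=3$ (Theorem 6.1).
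3. In the binary model, with $d$ fixed, (1.1) can be solved in $O(n\log^3n)$ operations (Theorem 5.2).

Thus the suggestion of [3] is correct for polynomials of every degree once the two binary instructions are admitted. Without them, we obtain the exact order of the dependence on $B$. Section 2 collects proximity conditions, and Section 3 reduces (1.2) to two numerical subroutines, which Section 4 supplies. Sections 5 and 6 treat nested constraints and the lower bound.

Several ideas are borrowed. The scaling step is that of [11]. Alternating it with a trial solution and an error estimate is Végh's scheme [20], and is related to the layered steps of Vavasis and Ye [19]. That scheme assumes exact oracles for both tasks; we construct approximate ones for arbitrary degree. Fast powering and polynomial evaluation by integer division are due to Bshouty, Mansour, Schieber and Tiwari [1, 13], and our lower bound applies the method of [14]. Lemma 4.3 is a truncated form of Good's multivariate Lagrange expansion [7]. Jeřábek [12] used univariate Lagrange inversion for a similar purpose, to find roots of polynomials of fixed degree with threshold circuits of constant depth.

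The binary instructions are not part of the customary definition of strong polynomiality, and Theorem 6.1 shows that some addition is unavoidable. Our results concern operation counts. We claim no improvement in bit complexity, and have not tried to make the polynomial in Theorem 4.6 small.

## 2. Proximity conditions

We write $\|\cdot\|$ for the maximum norm and "poly" for a quantity bounded by a polynomial in $m,n,d$. Logarithms are to base 2. A *feasible* point satisfies the constraints of (1.2) other than integrality.

By Tardos's theorem [18] (see also [8]), a linear objective with integer coefficients can be minimised over the feasible set in poly basic operations, on integers of polynomial length. The result is an integer optimum or a proof of infeasibility, so we assume feasibility from now on. Repeating columns preserves total unimodularity. The same therefore holds for separable convex piecewise linear objectives with poly pieces, integer slopes and integer breakpoints.

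Call a polynomial $f$ *weakly regular* on an interval if $f''\ge0$ there and no higher derivative takes both signs there. Call it *regular* if also $f''\ge2$. An instance is (weakly) regular if each $f_j$ is so on $[0,u_j]$. A weakly regular instance becomes regular under the replacement

$$f_j(x)\ \longmapsto\ \Big(1+\sum_i u_i^2\Big)f_j(x)+x^2.\tag{2.1}$$

Since $F$ is integral at integer points, every integer optimum of the new instance is optimal for the old one. Until Lemma 3.3 the instance is regular, and $x^*$ denotes the unique feasible point minimising $F$.

**Lemma 2.1.** *If $Ag=0$ and $g\ne0$, there is a nonzero $h\in\{0,\pm1\}^n$ with $Ah=0$ such that $h_jg_j\ge\|g\|/n$ whenever $h_j\ne0$.*

**Proof.** The vector $g$ is a sum of at most $n$ kernel vectors of minimal support which agree with it in sign. By total unimodularity, each is a positive multiple of a $0,\pm1$ vector (see [4]). Choose the one with the largest multiplier. □

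If $g=x'-x$ with $x,x'$ feasible, then $x+\epsilon h$ and $x'-\epsilon h$ lie coordinatewise between $x$ and $x'$ for small $\epsilon>0$. In particular, they are feasible.

Take a box with integer corners inside $[0,u]$, and cut each side at integer points into cells of length at most $\sigma$. The *$\sigma$-linearisation* restricts $x$ to this box and replaces $f_j$ by a piecewise linear function, with slope $f_j(a+1)-f_j(a)$ on the cell whose left end is $a$. The next lemma contains standard consequences of Lemma 2.1; part (a) is essentially from [11].

**Lemma 2.2.**

(a) *If the box contains $x^*$, every optimum $y$ of the $\sigma$-linearisation satisfies $\|y-x^*\|\le n\sigma$.*

(b) *Let $z$ be feasible and $J\subseteq[n]$. If $\xi$ minimises $F$ over the feasible points with $x_J=z_J$, then $\|\xi-x^*\|\le n\|z_J-x_J^*\|$.*

(c) *Let $H$ be a positive diagonal matrix, and $P$ the projection onto $\ker A$ which is orthogonal for the inner product defined by $H$. Then $\|Pw\|\le n\|w\|$ for all $w$.*

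**Proof.** In each part, suppose that the inequality fails.

(a) Apply Lemma 2.1 to $y-x^*$. On leaving $y$ in direction $-h$, coordinate $j$ meets a slope $f_j'(\zeta_j)$ with $|\zeta_j-y_j|\le\sigma$. Hence $h_j(\zeta_j-x_j^*)>0$ on the support of $h$. But optimality of $y$ and $x^*$ gives $\sum h_jf_j'(\zeta_j)\le0\le\sum h_jf_j'(x_j^*)$, contrary to strict convexity.

(b) Apply Lemma 2.1 to $\xi-x^*$. Then $h_J=0$, so $\nabla F(\xi)\cdot h\le0\le\nabla F(x^*)\cdot h$. This gives the same contradiction.

(c) Apply Lemma 2.1 to $Pw$. Then $h^{T}H(Pw-w)>0$, although $h\in\ker A$. □

With $\sigma=1$ and the full box, (a) shows that every integer optimum is within $n$ of $x^*$.

We also need two facts about polynomials. If $\deg p\le d$ and $|p|\le\gamma$ on an interval of length $\lambda$, repeated use of Markov's inequality gives

$$|p^{(i)}|\le(2d^2/\lambda)^i\,\gamma\quad\text{on that interval.}\tag{2.2}$$

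**Lemma 2.3.** *Let $f$ be regular on $[0,u]$, of degree at most $d$. If $0<r\le x\le u-r$ and $i\ge1$, then $|f^{(i+1)}(x)|\le(d/r)^{i-1}f''(x)$.*

**Proof.** Let $\delta(x)=\min(x,u-x)$. It suffices to prove $\delta(x)|p'(x)|\le e|p(x)|$ whenever $\deg p\le e$ and none of $p,p',\dots$ takes both signs on $[0,u]$.

We use induction on $e$, the case $e=0$ being trivial. Fix $x$ with $\delta=\delta(x)>0$. For $0\le s<\delta$, the hypothesis applied to $p'$ gives $(\delta-s)|p''(x\pm s)|\le(e-1)|p'(x\pm s)|$. Thus $|p'(x\pm s)|/(\delta-s)^{e-1}$ is nondecreasing in $s$. Integrating in the direction in which $|p|$ decreases,

$$|p(x)|\ge\int_0^\delta|p'(x)|(1-s/\delta)^{e-1}\,ds=\delta|p'(x)|/e.\qquad\square$$

## 3. Algorithm for the general problem

This section uses only basic operations and the following two subroutines.

ROOT$(\alpha,i)$ takes a rational $\alpha>0$ and $i\in[d]$. It returns an integer $R\ge0$ with $R\le\alpha^{1/i}<2(R+1)$.

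REFINE takes a regular instance, with continuous optimum $\xi$, and an integer vector $w$. It returns an integer vector within distance 1 of $\xi$, provided that some reals $r>0$ and $E\ge1$ satisfy

$$\|w-\xi\|\le E,\qquad r+E\le\xi_j\le u_j-r-E\quad(j\in[n]),\qquad ndE/r\le(1000n)^{-2}.\tag{3.1}$$

The values $r$ and $E$ need not be known.

We first estimate the distance from an integer feasible point $y$ to the unknown $x^*$. Let $c_{ji}$ be the coefficient of $v^i$ in $f_j'(y_j+v)$. A *direction* is a pair $(j,+)$ or $(j,-)$, and its *room* is $u_j-y_j$ or $y_j$ respectively. A vector $h$ *uses* $(j,\pm)$ if $\pm h_j>0$.

```
     ESTIMATE(y)
1    Λ := the set of all 2n directions; R := 0;
2    loop
3      γ := max{ −∇F(y)·h : Ah = 0, ‖h‖ ≤ 1, h uses only directions in Λ };
4      if γ = 0 then return 4nd²(R + 1);
5      for e = (j, ±) ∈ Λ do
         R_e := the least of the room of e and the numbers
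                ROOT(γ/|c_ji|, i) with i ≥ 1, c_ji ≠ 0;
6      delete from Λ a direction e with least R_e; R := max(R, R_e)
```

Line 3 is a linear program, and is executed at most $2n+1$ times.

**Lemma 3.1.** *The value returned lies between $\|y-x^*\|$ and $8n^2d^2(\|y-x^*\|+1)$.*

**Proof.** Put $g=x^*-y$. For the first bound suppose $g\ne0$, take $h$ from Lemma 2.1, and put $\lambda=\|g\|/n$. Since $\nabla F(x^*)\cdot h\le0$,

$$-\nabla F(y)\cdot h\ \ge\sum_{h_j\ne0}|f_j'(x_j^*)-f_j'(y_j)|>0.$$

So some direction used by $h$ is eventually deleted. Let $e=(j,\pm)$ be the first. At that iteration $h$ is admissible in line 3, and hence $|f_j'(y_j\pm v)-f_j'(y_j)|\le\gamma$ for $0\le v\le\lambda$. By (2.2), $\lambda\le2d^2(\gamma/|c_{ji}|)^{1/i}$ for every $i$ occurring in line 5. The room of $e$ is also at least $\lambda$. Thus $\lambda\le4d^2(R_e+1)$, as required.

For the second bound it suffices to show $R\le(n+1)\|g\|$. Otherwise, at some iteration all the $R_e$ exceed $(n+1)\|g\|$. Let $h$ attain $\gamma$ at that iteration. Then $x^*+\epsilon h$ is feasible for small $\epsilon>0$, and on the support of $h$,

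$$|f_j'(x_j^*)-f_j'(y_j)|\le\sum_{i\ge1}|c_{ji}|\,\|g\|^i<\gamma\sum_{i\ge1}(n+1)^{-i}=\gamma/n.$$

Hence $\nabla F(x^*)\cdot h<0$, which is impossible. □

Let LINEAR$(y,\Delta,\sigma)$ return an integer optimum of the $\sigma$-linearisation on the box $\{x\in[0,u]:\|x-y\|\le\Delta\}$, using as few cells as possible. Let $M$ be the least power of two with $M\ge(10nd)^6$.

```
     PINSCALE
1    y := an integer feasible point; Δ := B;
2    while Δ > M² do
       begin
3        δ := Δ;
4        repeat log M times:  y := LINEAR(y, δ, ⌊δ/(2n)⌋); δ := ⌊δ/2⌋;
5        J := { j : min(y_j, u_j − y_j) ≤ 2δ };
6        if min(y_j, u_j − y_j) > Δ/2 for all j ∉ J then
           begin
7            p_j := the nearer to y_j of 0 and u_j   (j ∈ J);
8            z := an integer feasible point minimising Σ_{j∈J} |z_j − p_j|;
9            w_J := z_J; obtain the other w_j, if any, from REFINE,
               started at y, on the instance with x_J fixed at z_J;
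10           y' := an integer feasible point minimising Σ_j |y'_j − w_j|;
11           δ' := ESTIMATE(y'); if δ' < δ then (y, δ) := (y', δ')
           end;
12       Δ := δ
       end;
13   return LINEAR(y, Δ + n, 1)
```

Line 4 is ordinary scaling. If it leaves each variable either very near a bound or far from both, we guess that the near variables are as close to their bounds as feasibility allows, and solve for the others. If the guess is poor, Lemma 3.1 takes us directly to the scale at which it fails.

**Lemma 3.2.** *On a regular instance, PINSCALE returns an integer optimum after at most $4n+1$ iterations. Every call to REFINE satisfies (3.1).*

**Proof.** Lemmas 2.2(a) and 3.1 maintain $\|y-x^*\|\le\Delta$ at line 2. The box in line 13 therefore contains all integer optima, and the answer is correct. After line 4 we have $\|y-x^*\|\le\delta=\lfloor\Delta/M\rfloor$, so each iteration divides $\Delta$ by at least $M$.

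Call the $2n$ numbers $x_j^*$ and $u_j-x_j^*$ *critical*. Say that a number is *passed* when $\Delta$ first falls below it. If the test in line 6 fails, some critical number lies in $(\delta,\Delta/2+\delta]$, and is passed in this iteration.

Suppose the test succeeds. Put $\eta=\max_{j\in J}|x_j^*-p_j|\le3\delta$, with $\eta=0$ if $J$ is empty. Comparison with $x^*$ in line 8 gives $\|z_J-p_J\|\le n\eta$. By Lemma 2.2(b), the continuous optimum $\xi$ with $x_J=z_J$ satisfies

$$\|\xi-x^*\|\le2n^2\eta.$$

Hence $\|\xi-y\|\le7n^2\delta$. By the choice of $M$, (3.1) holds for the variables outside $J$, with $E=7n^2\delta$ and $r=\Delta/4$.

It follows that $\|w-\xi\|\le1$. Comparison with $\xi$ in line 10 gives $\|y'-w\|\le n$. Now Lemma 3.1 yields

$$\delta'\le8n^2d^2(2n^2\eta+n+2)\le M(\eta+1)/4.$$

If another iteration takes place, then $\delta'>M^2$, so $\eta>1$ and $\delta'\le M\eta/2$. That iteration reduces $\Delta$ below the critical number $\eta$, which had not been passed when the present iteration began.

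Thus any two consecutive iterations pass a critical number, and the bound follows. □

All the linear programs have poly variables. The vectors $y,z,w,y'$ are integer points of $[0,u]$, so lengths do not accumulate between iterations. It remains to remove the assumption of regularity.

**Lemma 3.3.** *Any instance of (1.2) can be reduced to a regular instance by replacing each variable with $O(d^2)$ variables having the same column. For each variable this takes $O(d^2)$ one-variable calls to PINSCALE and $d^{O(1)}$ further operations. All new data have length $O(d\log B+\log n)$.*

**Proof.** Delete variables with $u_j=0$, and consider $f=f_j$. We cut $[0,u_j]$ at integers so that none of $f'',\dots,f^{(d)}$ takes both signs on any *long* cell, meaning one of length at least 2.

Proceed with $i=d-1,\dots,2$, assuming this has been arranged for derivatives of order above $i$. Then $f^{(i)}$ is monotone on each long cell. Suppose it has opposite signs at the two ends. One of $\pm f^{(i-1)}$ is then weakly regular and strictly convex on the cell, with its minimum at the zero of $f^{(i)}$. Translating the cell and using (2.1), PINSCALE finds an integer minimiser $a$. This is within 1 of the zero, and we cut at those of $a-1,a,a+1$ which lie in the cell. This happens at most $d$ times for each $i$.

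Now replace $x_j$ by a sum of variables, one for each cell $[a,a']$, with range $[0,a'-a]$. Its cost is $f(a+x)-f(a)$ for a long cell and $(f(a')-f(a))x$ otherwise. Since $f$ has nondecreasing increments, it is cheapest to fill the cells in order. The two integer problems are therefore equivalent.

If $f''\le0$ on a long cell, then $f(a+2)-2f(a+1)+f(a)\ge0$ forces $f''\equiv0$. So $f''\ge0$ on every long cell, and the new instance is weakly regular. Finally apply (2.1). □

## 4. The numerical subroutines

Binary search on the exponent would implement ROOT, and Newton's method would implement REFINE, each in $\mathrm{poly}\cdot\log\log B$ operations. To do better we begin with a device from [1, 13]. By a *residue* we mean one of least absolute value.

**Lemma 4.1.** *Let $p$ be a polynomial in at most three variables, computed from them and the constant 1 by $\tau\ge1$ additions, subtractions and multiplications. Given an integer $Z\ge2$, a preparation of $O(\tau)$ basic operations allows $p$ to be evaluated at any integer point of norm at most $Z$ in $O(1)$ basic operations. The integers used have length $2^{O(\tau)}\log Z$.*

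**Proof.** At points of norm at most $X$, where $X\ge2$, we have $|p|\le X^{2^\tau}$. Put $Z_0=Z$ and $Z_i=4Z_{i-1}^{2^\tau}$, and store $p(Z_1,Z_2,Z_3)$. Its residue modulo $Z_3-a_3$ is $p(Z_1,Z_2,a_3)$, since this number is congruent to it and is less than half the modulus in absolute value. Taking residues modulo $Z_2-a_2$ and then $Z_1-a_1$ gives $p(a_1,a_2,a_3)$. □

In particular, $k$th powers cost $O(1)$ basic operations after a preparation of $O(\log k)$. In the binary model no preparation is needed, since

$$a^k\text{ is the residue of }2^{sk}\text{ modulo }2^s-a,\qquad s=k\operatorname{len}(|a|+1)+2.\tag{4.1}$$

For $a\ge4$, let $t(a)$ be the least power of two $t$ with $a<2^{2^{t^2}}$. Then $\log\log a<t(a)^2\le4\log\log a$. As in [1], it can be found in $O(t(a))$ basic operations. For $t=1,2,4,\dots$, prepare $x^{2^t}$ for arguments up to $a$, and compute

$$q_0=2,\qquad q_{s+1}=q_s^{2^t},\tag{4.2}$$

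until $q_s>a$ or $s=t$.

Our ROOT iterates a rational map without branching, so that Lemma 4.1 can perform many steps at once. Composite rational approximations to roots are studied in [6].

**Lemma 4.2.** *Let $a=\lfloor\alpha\rfloor$. ROOT$(\alpha,i)$ takes $O(1)$ operations in the binary model and $O\big(i^5+i^2\sqrt{\log\log(a+4)}\big)$ in the basic model. All lengths are polynomial in $i$ and the length of $\alpha$.*

**Proof.** A valid answer for $a$ is valid for $\alpha$. If $a<4$, return $\min(a,1)$. Otherwise, in the binary model, return $2^{\lfloor(\operatorname{len}(a)-1)/i\rfloor}$.

In the basic model let $t=t(a)$. If $t<i^2$, then $\log\log a<i^4$. Binary search, using the numbers $2^{2^s}\le a$, finds the largest power of two $R$ with $R^i\le a$ in $O(i^5)$ operations. So assume $t\ge i^2$.

Maintain a rational $y\ge1$, initially 1, and write $w=a/y^i$. Suppose $w\le p^e$, where $p\ge1$ and $e\ge i$. The step

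$$y:=y\,(1+w/p^{e-1})\tag{4.3}$$

replaces $w$ by a number $w'$ with

$$2^{-i}\min(w,1)\le w'\le p^{e-1}.$$

The upper bound is immediate, as is the lower bound when $w\le p^{e-1}$. For larger $w$ we have $w'\ge2^{-i}p^{e-1}(p^{e-1}/w)^{i-1}\ge2^{-i}p^{e-i}$.

Applying (4.3) for $e=2i,\dots,i+1$ improves the bound $w\le p^{2i}$ to $w\le p^i$. A *block* does this for $p=q_s^{2^{t-1}},\dots,q_s^2,q_s$ in turn, and so improves $w\le q_{s+1}^i$ to $w\le q_s^i$. Begin with the first member of (4.2) exceeding $a$, and perform blocks until $w\le q_0^i$. Round $y$ up to an integer after each block, which at most doubles it. There are at most $t$ blocks, and at most $2it^2$ steps and roundings. Hence $y\le2^{2it^2}a^{1/i}$ throughout, and finally $y\ge a^{1/i}/2$.

The numerator and denominator produced by a block are two fixed polynomials in the integers $a,y,q_s$, computable with $\tau=O(i^2t)$. By Lemma 4.1 with $Z=2^{2it^2}a$, all the blocks together cost $O(i^2t)$. Lengths are polynomial because $2^{O(i^2t)}\le2^{O(t^2)}=(\log a)^{O(1)}$.

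Finally, use binary search to find the least $e\in\{0,\dots,2it^2\}$ for which $R=\lfloor y/2^e\rfloor$ satisfies $R^i\le a$. This costs $O(\log^2(it))$ operations, and $a^{1/i}<2(R+1)$. □

For REFINE we need an iteration of arbitrarily high order which has a closed form. Given a polynomial map $\varphi:\mathbb C^n\to\mathbb C^n$ and $k\ge2$, define the Laurent polynomial

$$K_k(v)=\prod_{j=1}^n\ \sum_{i=0}^{k-1}\big(\varphi_j(v)/v_j\big)^i.\tag{4.4}$$

Let $\beta$ be its constant term, and let $\alpha$ be the vector of constant terms of $v_1K_k,\dots,v_nK_k$.

**Lemma 4.3.** *Suppose $\|\varphi(v)\|\le\theta\rho$ for all complex $v$ with $\|v\|\le2\rho$, where $\rho>0$ and $\theta\le1/(100n)$. Then $\varphi$ has a unique fixed point $v^*$ with $\|v^*\|\le\rho$, which is real if $\varphi$ has real coefficients. Moreover,*

$$|\beta-1|\le2n\theta,\qquad\|\alpha/\beta-v^*\|\le8n\rho\,\theta^k.$$

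**Proof.** By Cauchy's estimate, the Jacobian $\varphi'$ has operator norm at most $\theta$ on the polydisc $\|v\|\le\rho$. So $\varphi$ is a contraction of this polydisc, which proves the assertions about $v^*$.

Let $\langle\cdot\rangle$ denote the mean over the torus $|v_1|=\dots=|v_n|=\rho$. Then $\beta=\langle K_k\rangle$ and $\alpha=\langle vK_k\rangle$. Put $K=\prod_j(1-\varphi_j/v_j)^{-1}$. If $\psi$ is holomorphic near the polydisc, then

$$\big\langle(v_j-\varphi_j)\psi K\big\rangle=\Big\langle v_j\,\psi\prod_{i\ne j}(1-\varphi_i/v_i)^{-1}\Big\rangle=0.\tag{4.5}$$

Indeed, with the other variables fixed on their circles, the second integrand is holomorphic in $|v_j|\le\rho$ and vanishes at $v_j=0$.

The matrix $G(v)=\int_0^1\varphi'(v^*+s(v-v^*))\,ds$ has norm at most $\theta$ on the polydisc, and

$$v-v^*=(I-G(v))^{-1}(v-\varphi(v)).$$

Therefore (4.5) gives $\langle(v-v^*)K\rangle=0$.

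On the torus, both $|K-1|$ and $|K_k-1|$ are at most $(1-\theta)^{-n}-1\le2n\theta$. This bounds $\beta-1$. Also $K_k=K\prod_j(1-(\varphi_j/v_j)^k)$, so $|K_k-K|\le2n\theta^k$. Consequently

$$\|\alpha-\beta v^*\|=\|\langle(v-v^*)(K_k-K)\rangle\|\le4n\rho\,\theta^k,$$

and $|\beta|\ge\frac12$ completes the proof. □

Note that $\alpha$ and $\beta$ do not depend on $\rho$. They can be read from the digits of one integer by Kronecker substitution, much as in [17].

**Lemma 4.4.** *Let $\varphi=N/D$, where $D$ is a positive integer and $N$ has integer coefficients and degree at most $e\ge1$. Suppose no $\varphi_j$ is identically $v_j$, and that $n=1$ or $k\ge ne$. Let the integer $\Gamma$ bound both $D$ and the sum of the absolute coefficients of each $N_j$. Given $D$ and $\Gamma$, we can compute $\alpha$ and $\beta$ with one evaluation of $N$ at an integer point, $O(n)$ $k$th powers and $O(n)$ basic operations. The integers have length $O(nek^{2n+1}\log(4\Gamma))$.*

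**Proof.** Consider the integer polynomial

$$Q(v)=\prod_{j=1}^n\frac{(Dv_j)^k-N_j(v)^k}{Dv_j-N_j(v)}=K_k(v)\prod_{j=1}^n(Dv_j)^{k-1}.$$

Apart from the factor $D^{n(k-1)}$, the required numbers are its coefficients at $\prod_jv_j^{k-1}$ and at the $n$ monomials obtained by dividing this by one variable.

Put $Y=(4\Gamma)^{k^2}$, $Y_1=Y$ and $Y_{j+1}=Y_j^{k^2}$. The absolute coefficients of $Q$ sum to at most $(k\Gamma^{k-1})^n<Y/2$. Either $n=1$ or $\deg Q<k^2$, so the substitution $v_j=Y_j$ sends distinct monomials to distinct powers of $Y$. The same two properties hold for the nonzero polynomials $Dv_j-N_j$, whose values are therefore nonzero. We may thus evaluate $Q(Y_1,\dots,Y_n)$ from the displayed quotients.

If a monomial takes the value $T$, its coefficient is the residue modulo $Y$ of the integer nearest to $Q(Y_1,\dots,Y_n)/T$. □

**Lemma 4.5.** *REFINE takes poly operations in the binary model and $\mathrm{poly}\cdot\sqrt{\log\log B}$ in the basic model, on integers of polynomial length.*

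**Proof.** Put $\kappa=nd/r$, and let $z$ be an integer feasible point. Suppose the current integer vector $w$ satisfies $\kappa\|w-\xi\|\le\mu$, where $0<\mu\le\kappa E\le(1000n)^{-2}$. Let $H=\operatorname{diag}(f_j''(w_j))$ and let $P$ be as in Lemma 2.2(c). Define $q$ and $\varphi$ by

$$H^{-1}\nabla F(w+v)=H^{-1}\nabla F(w)+v+q(v),$$

$$\varphi(v)=(I-P)(z-w)-PH^{-1}\nabla F(w)-Pq(v).$$

Since $\xi$ is strictly between its bounds, $PH^{-1}\nabla F(\xi)=0$. Also $(I-P)(\xi-z)=0$. Together these show that $v^*=\xi-w$ is a fixed point of $\varphi$.

By (3.1), each $w_j$ is at least $r$ from its bounds. Lemma 2.3 then gives $\|q(v)\|\le(d/r)\|v\|^2$ for complex $v$ with $\|v\|\le r/d$. Lemma 2.2(c) bounds the absolute row sums of $P$ by $n$, so in this range

$$\|\varphi(v)-\varphi(0)\|\le\kappa\|v\|^2.$$

We have two possible corrections $\hat v$, each satisfying $\kappa\|\hat v-v^*\|\le\mu^\omega$ for some $\omega\ge2$.

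- Newton's correction $\hat v=\varphi(0)$ has $\omega=2$.
- For $k\ge8$, the correction $\hat v=\alpha/\beta$ has $\omega=k/4$. To see this, put $\rho=\sqrt\mu/\kappa$. For $\|v\|\le2\rho$ we have $\|\varphi(v)\|\le(\mu+\mu^2+4\mu)/\kappa\le6\sqrt\mu\,\rho$. Lemma 4.3 gives $\kappa\|\hat v-v^*\|\le8n\sqrt\mu\,(6\sqrt\mu)^k\le\mu^{k/4}$.

A step replaces $w$ by the integer vector nearest to $w+\hat v$. The new value of $\kappa\|w-\xi\|$ is at most

$$\mu^\omega+\kappa/2\le\max(\mu^{3\omega/4},\kappa).$$

Now $\kappa\le\kappa E\le\frac12$ and $1/\kappa\le B$. Hence $\|w-\xi\|\le1$ after $s$ steps, once $(3\omega/4)^s\ge\log B$.

It remains to choose $k=2^\nu$. In the binary model put $\ell=\operatorname{len}(\operatorname{len}B)$ and $\nu=\lfloor\ell/n\rfloor$. In the basic model put $\ell=t(B)^2$ and $\nu=\lfloor t(B)/n\rfloor$. In both cases $\log B\le2^\ell\le(\log B)^{O(1)}$. If $k<4nd$, then $\ell\le\mathrm{poly}$, and we take $2\ell$ Newton steps. Otherwise we take $\lceil6\ell/\nu\rceil$ steps of the second kind. This is $O(n)$ steps in the binary model and $O(n\sqrt\ell)$ in the basic model.

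Fraction-free Gaussian elimination gives $\varphi=N/D$ in poly operations. Since $w$ is always an integer point of $[0,u]$, one bound $\Gamma=B^{\mathrm{poly}}$ serves for every step. As $\varphi$ has no linear term, Lemma 4.4 applies. Lengths are polynomial because $k^n\le2^\ell$.

In the binary model the powers come from (4.1). In the basic model we compute the $Y_j$ once by squaring, and prepare $x^k$ for arguments up to $\Gamma Y_n^d$. This costs $O(n\nu+d)=O(\sqrt\ell+d)$. Each step then costs poly operations in either model. □

Combining Lemmas 3.2, 3.3, 4.2 and 4.5 gives the main result.

**Theorem 4.6.** *Let $A$ be totally unimodular, and let each $f_j$ be an integer polynomial of degree at most $d$, convex on $\{0,\dots,u_j\}$. Then (1.2) can be solved in $\mathrm{poly}(m,n,d)$ operations in the binary model, and in $\mathrm{poly}(m,n,d)\sqrt{\log\log B}$ operations in the basic model. All integers computed have length polynomial in the input length.* □

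## 5. Algorithm for nested constraints

In this section we work in the binary model with $d$ fixed, and implied constants may depend on $d$. The algorithm of [3] consults the $f_j$ only through problems with one constraint, so we treat these first.

**Lemma 5.1.** *In the binary model, with $d$ fixed, the case of (1.2) with the single equation $\sum_jx_j=b$ can be solved in $O(n\log n)$ operations on integers of polynomial length.*

**Proof.** By Lemma 3.3 we can make the instance regular in $O(n)$ operations. For a price $\lambda$, let $\xi_j(\lambda)$ minimise $f_j(x)-\lambda x$ over the real interval $[0,u_j]$, and put $X=\sum_j\xi_j$. Each $\xi_j$ is nondecreasing with Lipschitz constant $\frac12$, and $x^*=\xi(\lambda^*)$ where $X(\lambda^*)=b$. Call an integer $\lambda$ *good* if $|X(\lambda)-b|\le2n$.

Let $\Omega\ge2$ be an integer of length $O(\log B)$ bounding each $f_j''$ on $[0,u_j]$. A *probe* at an integer $\lambda$ finds rationals $w_j\in[0,u_j]$ with $|w_j-\xi_j(\lambda)|\le1/\Omega$. It costs $O(n)$, by Theorem 4.6 applied to each variable separately on the grid of mesh $1/\Omega$. If $|\sum w_j-b|\le n$, then $\lambda$ is good. Otherwise we learn on which side of $\lambda$ the price $\lambda^*$ lies, and that $|\lambda-\lambda^*|>1$.

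It suffices to find a good price. For then the differences $\xi_j(\lambda)-x_j^*$ have a common sign, so each has absolute value at most $2n$. By Lemma 2.2(a), the integer optima lie in a known box of side $O(n)$. The algorithm of Frederickson and Johnson [5] then finishes in $O(n\log n)$ operations. We find a good price in three stages, stopping early if a probe certifies one.

*Stage 1.* Sort the integers $f_j'(0)$ and $f_j'(u_j)$. With $O(\log n)$ probes, find consecutive ones with $\lambda_0<\lambda^*<\lambda_1$. Let $U$ be the set of $j$ with $f_j'(0)\le\lambda_0$ and $f_j'(u_j)\ge\lambda_1$. The other $\xi_j$ stay at known bounds on $[\lambda_0,\lambda_1]$, so $U\ne\emptyset$. Put $r=\min(\lambda^*-\lambda_0,\lambda_1-\lambda^*)$.

*Stage 2.* From the probe at $\lambda_0$ form $\tau=b-\sum w_j>n$. Then $\tau/2\le b-X(\lambda_0)\le3\tau/2$. Hence $x_j^*\le w_j+2\tau$ for all $j$, and

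$$\lambda^*\le\lambda':=\min_{j\in U}f_j'\big(\min(u_j,\lceil w_j+2\tau\rceil)\big).$$

Some $j\in U$ has $x_j^*-\xi_j(\lambda_0)\ge\tau/(2n)$. Between these two points, $0\le f_j'-\lambda_0\le\lambda^*-\lambda_0$. The argument of $f_j'$ in the definition of $\lambda'$ is within $4\tau$ of $\xi_j(\lambda_0)$. So (2.2) and Taylor's formula give $\lambda'-\lambda_0=O(n^d)(\lambda^*-\lambda_0)$.

Make the symmetric construction at $\lambda_1$. The shorter of the two resulting intervals contains $\lambda^*$ and has length $O(n^dr)$. Let $\epsilon=c/n$, where $c>0$ is a sufficiently small constant. Then $O(\log n)$ steps of bisection give a probed integer $\lambda$ with

$$1<|\lambda-\lambda^*|\le\epsilon^3r.$$

*Stage 3.* Take the $w_j$ from the probe at $\lambda$. For $j\in U$ we have $|f_j'(w_j)-\lambda|\le1$; put $c_j=f_j''(w_j)$. Since $f_j''$ is monotone on $[0,u_j]$, it is at most $c_j$ on one side of $w_j$. Along that side $f_j'$ changes by at least $r/2$, so its length is at least $r/(2c_j)$. Applying (2.2) to $f_j''$ there, we obtain, for complex $|v|\le r$,

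$$f_j'(w_j+v/c_j)=f_j'(w_j)+v+q_j(v),\qquad q_j(v)=O(|v|^2/r).$$

For a complex parameter $s$ with $|s|\le2\epsilon^2r$, define

$$\varphi_j(v)=\lambda+s-f_j'(w_j)-q_j(v).$$

This is $O(\epsilon^2r)$ for $|v|\le2\epsilon r$. So Lemma 4.3 applies in one variable, with $\rho=\epsilon r$ and $\theta=O(\epsilon)$. The fixed point $v_j(s)$ is $O(\epsilon^2r)$, and substituting this bound in $q_j$ gives

$$v_j(s)=s+O(\epsilon^3r).\tag{5.1}$$

For real $s$ we have $\xi_j(\lambda+s)=w_j+v_j(s)/c_j$. Indeed, since $\varphi_j$ is a contraction, $f_j'$ is monotone on the segment from $w_j$ to this point. It therefore stays in $(\lambda_0,\lambda_1)$, and the segment meets neither bound.

Choose $k=O(\log B)$ large enough that $8r\,100^{-k}\le\frac12$. The constant terms $\alpha_j(s),\beta_j(s)$ associated with $\varphi_j$ by (4.4) are polynomials in $s$ of degree less than $k$. For $|s|\le2\epsilon^2r$ they satisfy

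$$\beta_j(s)=1+O(\epsilon),\qquad|\alpha_j(s)/\beta_j(s)-v_j(s)|\le\tfrac12.\tag{5.2}$$

Put $W=\sum_{j\in U}1/c_j$ and $b'=b-\sum_{j\notin U}x_j^*-\sum_{j\in U}w_j$. Define the polynomial

$$\Phi(s)=s-\frac1W\Big(\sum_{j\in U}\frac{\alpha_j(s)}{c_j\beta_j(s)}-b'\Big)\prod_{j\in U}\beta_j(s).$$

Taking $s=\lambda^*-\lambda$ in (5.1) shows that $b'/W=O(\epsilon^3r)$. Then (5.1) and (5.2) give, for $|s|\le2\epsilon^2r$,

$$\Phi(s)=s-\big(s+O(\epsilon^3r)\big)\big(1+O(n\epsilon)\big)=O(n\epsilon^3r).$$

Lemma 4.3 thus applies to $\Phi$, with $\rho=\epsilon^2r$ and $\theta=O(c)\le1/100$. At its real fixed point $\tilde s$ the large bracket vanishes, so $|X(\lambda+\tilde s)-b|\le n/4$ by (5.2). The ratio $\alpha/\beta$ for $\Phi$ is within $\frac12$ of $\tilde s$. Hence the integer nearest to $\lambda+\alpha/\beta$ is good.

To compute this ratio, use Lemma 4.4 in one variable. If $D_j$ is a common denominator for $\varphi_j$, then $D_j^{k-1}$ is one for $\alpha_j$ and $\beta_j$. A common denominator for $\Phi$ is thus found in $O(n)$ operations, and a bound $\Gamma$ of polynomial length by a shift. The lemma requires one value $\Phi(Y)$. For this, we obtain each pair $\alpha_j(Y),\beta_j(Y)$ in $O(1)$ operations by applying Lemma 4.4 to $\varphi_j$ with $s=Y$. This is legitimate because that lemma is purely algebraic. The stage costs $O(n)$ operations. There are only two levels of substitution, so lengths remain polynomial. □

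**Theorem 5.2.** *For integer polynomials $f_j$ of fixed degree, with the inclusion tree given, (1.1) can be solved in $O(n\log^3n)$ operations in the binary model, on integers of polynomial length.*

**Proof.** Replace $f_j(x)$ by $2nBf_j(x)+jx$. Since $\sum jx_j\le nB$, any new optimum is an old one. All increments are now positive, and increments of different functions differ modulo $n$, so there are no ties between variables.

The procedure CONQUERTREE [3, Sections 3 and 4] solves (1.1) by $O(n\log^2n)$ basic operations together with calls on one-constraint problems with lower and upper bounds on the variables. The numbers of variables in these calls sum to $O(n\log^2n)$. After translation, a change of sign and the addition of a slack variable, Lemma 5.1 applies to each call. □

## 6. A lower bound

For an integer $a\ge1$, consider (1.1) with the single constraint $x_1+x_2\le a$ and

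$$f_1(x)=(3a^2+3a)x-x^3,\qquad f_2(x)=3a^2x.\tag{6.1}$$

Both functions are increasing and concave on $[0,a]$, and the data are at most $6a^2$ in absolute value. An optimal $x_1$ maximises $3ax-x^3$, so $|x_1-\sqrt a|<1$. The following argument is that of Mansour, Schieber and Tiwari [14], included for completeness.

**Theorem 6.1.** *Any deterministic program in the basic model which solves all the instances (6.1) takes $\Omega(\sqrt{\log\log B})$ steps on some such instance with data bounded by $B$.*

**Proof.** We construct integers $m_T\ge1$ with the following property. On the inputs $a=m_Tw$, for $w=1,2,\dots$, the program executes the same first $T$ instructions. Moreover, each integer it has read or computed is an integer polynomial in $w$ of degree at most $2^{T+1}$. Let $h_T$ bound the lengths of $m_T$ and of all these coefficients. We start with $m_0=1$.

Additions, subtractions and multiplications preserve the property. For a comparison or an indirect address, replace $w$ by $Nw$, where $N$ exceeds the real zeros of all nonzero differences of the polynomials so far obtained.

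For a division $\lfloor p/q\rfloor$, pseudo-division gives $cp=sq+r$, where $c$ is a positive integer, $s$ and $r$ are integer polynomials, and $\deg r<\deg q$. Choose a multiple $N$ of $c$ such that $r/q$ has constant sign and absolute value less than 1 on $[N,\infty)$. After replacing $w$ by $Nw$, the quotient is

$$\frac{s(Nw)-s(0)}c+\Big\lfloor\frac{s(0)+r(Nw)/q(Nw)}c\Big\rfloor .$$

The first term is an integer polynomial and the second is constant.

In each case the new coefficients have length $2^{O(T+1)}h_T$. By Cauchy's bound on zeros, $N$ can be chosen with such a length too, and the substitution increases lengths by a further factor $2^{O(T+1)}$ at most. Therefore $h_T\le2^{O(T^2)}$ for $T\ge1$.

Suppose the program stops within $T$ steps whenever $6a^2\le B$. If $6m_T^2\le B$, it stops within $T$ steps on $a=m_T$, and hence on every $a=m_Tw$. Its output $x_1$ is then a polynomial in $w$ which stays within 1 of $\sqrt{m_Tw}$. This is impossible. Thus $B<6m_T^2$, and $\log\log B=O(T^2)$. □

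Together with Theorem 4.6, this shows that for fixed $m\ge1$, $n\ge2$ and $d\ge3$, instances of (1.2) with at most these dimensions have deterministic complexity $\Theta(\sqrt{\log\log B})$ in the basic model.
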